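\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\ED}{\mathbb E_{\mathcal D}}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\hP}{\widehat P}
\newcommand{\hM}{\widehat M}
\newcommand{\hT}{\widehat\Theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\title{Horizon-Free Policy Learning under Model Risk in Linear Gaussian Dynamic Bayesian Networks with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch production process has different dynamics at each of its $H$ stages. The number of unknown parameters therefore grows with $H$, while the number $R$ of historical batches stays small. We study how many batches are needed to control a linear Gaussian dynamic Bayesian network with $n$ states, $m$ unconstrained actions and strongly convex quadratic costs. We assume that the noise covariance has a known upper bound, that the true Riccati matrices are bounded by $\kappa$, and that the batches are independent Gaussian trajectories with excitation level $\gamma$. Let $L^*$ be the optimal cost and $\epsilon\le1$. The policy that minimizes posterior expected cost under a flat prior has expected regret at most $\epsilon(L^*+H)$ on the true process once $R\ge C(n+m)\kappa^2/(\gamma\epsilon)$. This number does not depend on $H$, even logarithmically. For $H\ge4\kappa\ge8$ and $\epsilon$ below a constant, every method needs order $m\kappa^2/(\gamma\epsilon)$ batches. The policy attains this order when $n=O(m)$, and for all $n$ when $\epsilon$ is small enough in terms of $n,m,\kappa$. Finally, on an unstable scalar process satisfying the assumptions, the policy optimized at the posterior mean has expected cost exponential in $H$ whenever $3\le R\le H-16$.
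\end{abstract}

\section{Introduction}

Biomanufacturing processes are long and closely monitored, but they can be run only a few times before a control policy must be chosen. \citet{zheng} model such a process as a dynamic Bayesian network (DBN) with separate linear Gaussian dynamics at every stage. They account for \emph{model risk} by averaging the performance of a policy over the posterior distribution of the network. Their case study has 36 stages and 985 unknown parameters, yet 15 batches give a good policy. Their experiments also indicate that posterior averaging does better than optimizing at the posterior mean when data are scarce.

Their theory concerns the convergence of a gradient method to stationary points of the posterior objective. It leaves open the questions raised by the experiments. How well does the policy perform on the \emph{true} process? Must a longer process be observed more often? Does accounting for model risk change the number of batches required?

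The usual analysis of learned controllers first makes every estimate accurate and then applies a perturbation bound. With $H$ separate regressions, the first step already takes order $\log H$ batches. If $R$ is fixed and $H$ grows, a fixed fraction of the stages can be estimated poorly, and long runs of such stages occur. The policy is computed backward in time, so a poor estimate also distorts earlier gains. Their effects then multiply along the trajectory.

We show that posterior averaging withstands these errors. We keep the dynamics of \citet{zheng} and their principle of averaging over the posterior. Where they use linear rewards with bounded gains, we use strongly concave quadratic rewards with unrestricted policies. We assume a known bound on the noise covariance, a bound $\kappa$ on the true Riccati matrices, and independent Gaussian batches with excitation level $\gamma$. Regret is measured relative to $L^*+H$, which is comparable to the optimal cost $L^*$ under unit noise.

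Under these assumptions, the contributions are as follows. 1) The posterior-averaged policy has expected relative regret $O((n+m)\kappa^2/N)$ once $N\ge C(n+m)\kappa^2$, for every horizon. Here $N=R_0+\gamma R$, and $R_0\ge0$ is the weight of a mechanistic prior that is accurate enough to justify this weight. 2) For $H\ge4\kappa\ge8$, no method improves on the order $\min\{1,m\kappa^2/N\}$, so the upper bound is minimax optimal when $n=O(m)$. 3) Under the flat prior, the policy attains the order $m\kappa^2/N$ for all $n$ and $m$, beyond a larger sample size that is again free of $H$. 4) On an exponentially growing scalar process, ignoring model risk raises the number of batches needed for near-optimal expected cost from a constant to at least $H-15$.

\section{Literature Review}

Research on model risk in biomanufacturing includes harvesting decisions from small data \citep{wang} and sensitivity analysis of policy-augmented networks \citep{zhao}. We are not aware of a bound in this literature on the true regret of a DBN policy.

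For time-invariant linear quadratic control, \citet{dean} gave finite-sample guarantees for robust synthesis. \citet{mania} and \citet{simchowitz} showed that the excess cost of certainty equivalence is quadratic in a sufficiently small estimation error. \citet{wagenmaker} and \citet{lee} obtained instance-dependent rates and lower bounds. The work closest to our question is \citet{fujinami}, which proves that averaging the cost over a confidence ellipsoid is asymptotically efficient. The sufficient sample size there grows with the eleventh power of the Riccati norm, against the tenth for certainty equivalence, and an advantage of averaging at small sample sizes is conjectured. We prove such an advantage for time-varying systems. The models differ, so this does not settle their conjecture.

For time-varying systems, \citet{pfrommer} prove a certainty equivalence bound that requires small errors at all stages. They use it for nonlinear trajectory optimization with polynomial sample complexity. Nearly horizon-free results are known for offline learning in finite, time-homogeneous Markov decision processes with bounded total reward \citep{ren}. In our setting, costs are unbounded and no parameter is shared between stages.

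The policy that we analyze is classical. It solves the Riccati recursion for independent random coefficients \citep{athans}, and \citet{gravell} proposed representing estimation error by such multiplicative noise. Recent work studies average-risk controllers and Cram\'er--Rao bounds \citep{he}, as well as PAC-Bayes certificates \citep{luo}. Our contribution is the horizon-free analysis of this policy on a fixed true process. The proofs borrow standard tools: a Lindley recursion, a Peierls-type sum over intervals, the random direction argument of \citet{sankar}, and Assouad's method \citep{tsybakov}.

\section{Bioprocess Dynamics, Costs, and Policies}\label{sec:model}

Section~\ref{sec:dbn} describes the network and its posterior, and Section~\ref{sec:cost} introduces costs and regret. We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and $\|M\|$ for the operator norm. The letters $c,C$ denote positive universal constants that may change from line to line. All proofs are in Appendix~\ref{app:proofs}.

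\subsection{Dynamic Bayesian Network and Posterior}\label{sec:dbn}

At stage $t\le H$, the state $s_t\in\mathbb R^n$ contains the quality attributes and the action $a_t\in\mathbb R^m$ contains the process parameters. Put $z_t=(s_t,a_t)$, $d=n+m$ and $\phi(z)=(z,1)$. The true process is
\begin{equation}\label{eq:dyn}
s_{t+1}=W_t\phi(z_t)+e_{t+1},\qquad t=1,\dots,H-1.
\end{equation}
The matrices $W_t\in\mathbb R^{n\times(d+1)}$ are fixed and unknown, and they need not vary slowly. We write $\Theta_t$ for the first $d$ columns of $W_t$; the last column is the intercept. The noise $e_{t+1}$ is centered Gaussian and independent of the past. Its covariance is unknown but has a known upper bound, which we normalize to $I$.

The data $\mathcal D$ consist of $R$ batches $(z^i_1,\dots,z^i_H)$. Domain knowledge enters through a nominal model $W_t^0$, such as a linearized kinetic model. Under the prior, all rows of all $W_t$ are independent Gaussian vectors, centered at the rows of $W_t^0$, with covariance $R_0^{-1}I$. The value $R_0=0$ denotes the flat prior. Inference uses the working noise covariance $I$. Under the posterior, the rows are again independent and Gaussian, with covariance $G_t^{-1}$ and means given by the rows of $\widehat W_t$, where
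\[
G_t=R_0I+\sum_{i=1}^R\phi(z_t^i)\phi(z_t^i)^\top,\qquad
\widehat W_t=\Big(R_0W_t^0+\sum_{i=1}^Rs^i_{t+1}\phi(z_t^i)^\top\Big)G_t^{-1}.
\]
Let $\hT_t$ be the first $d$ columns of $\widehat W_t$, and let $\Gamma_t$ be the upper left $d\times d$ block of $G_t^{-1}$. This conjugate model differs from that of \citet{zheng}, who place priors on marginal means and also infer the variances.

\subsection{Quadratic Costs and Regret}\label{sec:cost}

We take the reward at each stage to be a known linear function minus a positive definite quadratic penalty, such as a penalty for deviating from specification. After completing the square, shifting the origin and rescaling, maximizing reward amounts to minimizing
\[
L(\pi)=\E\sum_{t=1}^H|z_t|_{Q_t}^2,\qquad Q_t\succeq I.
\]
Here $\E$ averages over a new batch of the true process. Its initial state is square integrable, and its initial state and noise are independent of $\mathcal D$. A policy may be nonlinear, randomized and history dependent. We write $\ED$ for expectation over the data and $\|X\|_{L^p}=(\ED|X|^p)^{1/p}$.

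Let $L^*$ be the least cost when all $W_t$ are known, and put
\[
\Reg(\pi)=L(\pi)-L^*,\qquad \bar L=L^*+H.
\]
If the noise covariance is $I$ and $H\ge2$, then $L^*\ge n(H-1)$ and so $\bar L\le3L^*$.

\section{Policy Optimization under Model Risk}\label{sec:opt}

Any $d\times d$ matrix $M\succeq I$ determines matrices $P\succeq I$, $\Lambda\succeq I$ and $K$ through
\begin{equation}\label{eq:square}
|(s,a)|_M^2=|s|_P^2+|a-Ks|_\Lambda^2 .
\end{equation}
They satisfy $M(s,Ks)=(Ps,0)$. For the true process, dynamic programming starts from $F_H(z)=|z|_{Q_H}^2$ and sets
\[
U_t(s)=\min_aF_t(s,a),\qquad F_t(z)=|z|_{Q_t}^2+\E U_{t+1}(W_t\phi(z)+e_{t+1}).
\]
The quadratic part of $F_t$ has matrix $M_t=Q_t+\Theta_t^\top P_{t+1}\Theta_t$, with $M_H=Q_H$, and \eqref{eq:square} gives $P_t,K_t,\Lambda_t$. The $P_t$ are the Riccati matrices.

The \emph{posterior-averaged policy} $\widehat\pi$ minimizes expected cost in the working model when the $W_t$ are drawn from the posterior. The following classical recursion finds the global minimum.

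\begin{proposition}\label{prop:dp}
Let $\widehat F_H=F_H$, $\widehat U_t(s)=\min_a\widehat F_t(s,a)$, and
\begin{equation}\label{eq:bayes}
\widehat F_t(z)=|z|_{Q_t}^2+\widehat U_{t+1}(\widehat W_t\phi(z))+\tr(\hP_{t+1})\big(1+|\phi(z)|^2_{G_t^{-1}}\big),
\end{equation}
where $\hP_t,\widehat K_t,\widehat\Lambda_t$ are obtained by \eqref{eq:square} from $\hM_H=Q_H$ and
\[
\hM_t=Q_t+\hT_t^\top\hP_{t+1}\hT_t+\tr(\hP_{t+1})\Gamma_t .
\]
The affine policy $\widehat\pi_t(s)=\arg\min_a\widehat F_t(s,a)$ minimizes posterior expected cost over all policies. Given the posterior, it is computed in $O(Hd^3)$ arithmetic operations.
\end{proposition}

The last term of \eqref{eq:bayes} accounts for model risk. Deleting it gives the \emph{plug-in policy} $\widetilde\pi$, which is optimal at the posterior mean. To evaluate policies, we use a standard orthogonality identity.

\begin{proposition}\label{prop:reg}
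Let $z_t$ and $z_t^*$ be the true trajectories under a policy $\pi$ and under the optimal policy, with the same initial state and noise. Then $\Reg(\pi)=\sum_t\E|z_t-z_t^*|_{Q_t}^2$.
\end{proposition}

\section{Sample Complexity Analysis}\label{sec:main}

Section~\ref{sec:upper} states the assumptions and bounds the regret of $\widehat\pi$. Section~\ref{sec:lower} gives a lower bound for all methods.

\subsection{A Horizon-Free Regret Bound}\label{sec:upper}

\begin{assumption}[Riccati bound]\label{as:P}
The true process satisfies $P_t\preceq\kappa I$ for all $t$, where $\kappa\ge1$.
\end{assumption}

This is quantitative stabilizability: a controller that knows the process can absorb a unit deviation at cost at most $\kappa$. The process may be unstable in open loop, and we impose no bound on $\|W_t\|$.

\begin{assumption}[Excitation]\label{as:data}
The batches are independent copies of a jointly Gaussian trajectory obeying \eqref{eq:dyn}. For some $\gamma\in(0,1]$ and all $t<H$,
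\[
\operatorname{Cov}(z_t^i\mid z_1^i,\dots,z_{t-1}^i)\succeq\gamma I,\qquad \ED[\phi(z_t^i)\phi(z_t^i)^\top]\succeq\gamma I .
\]
\end{assumption}

Historical actions may be independent Gaussian variables or affine feedback with Gaussian exploration. The first inequality asks for fresh variation at every stage. The second asks that the historical mean lie within a bounded number of standard deviations of the target.

\begin{assumption}[Prior accuracy]\label{as:prior}
For all $t<H$, $R_0\|W_t-W_t^0\|^2\le d$.
\end{assumption}

This holds automatically for the flat prior. A nominal model with error at most $\delta$ supports the weight $R_0=d/\delta^2$. We put
\[
N=R_0+\gamma R,\qquad \eta=d\kappa^2/N,\qquad \sigma=1/(100\kappa).
\]

We next describe the quality of the data at a stage $t<H$. Let $\Delta_t=\widehat W_t-W_t$ and $D_t=\hT_t-\Theta_t$, and define
\[
\zeta_t=\max\{n,\|\Delta_tG_t^{1/2}\|^2\},\quad \xi_t=\zeta_t\|\Gamma_t\|,\quad \bar\xi_t=\zeta_t\|G_t^{-1}\|,\quad u_t=\log(1+28\kappa\xi_t).
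\]
Thus $\zeta_t$ compares the actual error with the posterior uncertainty, and
\begin{equation}\label{eq:err}
|D_tz|^2\le\zeta_t|z|_{\Gamma_t}^2\le\xi_t|z|^2,\qquad \|\Delta_t\|^2\le\bar\xi_t,\qquad n\|\Gamma_t\|\le\xi_t\le\bar\xi_t,\qquad n\|G_t^{-1}\|\le\bar\xi_t .
\end{equation}
Errors accumulate backward in time like the workload of a queue. Set $\ell_H=0$ and
\begin{equation}\label{eq:ell}
\ell_t=\max\Big\{0,\ \ell_{t+1}+u_t-\frac1{4\kappa}\Big\}=\max_{t\le j\le H}\sum_{i=t}^{j-1}\Big(u_i-\frac1{4\kappa}\Big).
\end{equation}
Call stage $t$ \emph{good} if $\ell_t\le1$ and \emph{bad} otherwise. The next two lemmas hold for every data set with invertible $G_t$.

\begin{lemma}\label{lem:infl}
Under Assumption~\ref{as:P}, $\hP_t\preceq4e^{\ell_t}P_t$. If $t<H$ is good, then $\|\hP_t\|,\|\hP_{t+1}\|\le14\kappa$.
\end{lemma}

At a bad stage, $\hP_{t+1}$ can be arbitrarily large. However, the model risk penalty grows with it, because \eqref{eq:err} gives
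\begin{equation}\label{eq:key}
|D_tz|^2_{\hP_{t+1}}\le\zeta_t\,\tr(\hP_{t+1})|z|^2_{\Gamma_t}.
\end{equation}
As a result, squared deviations in the norms $|\cdot|_{\hP_t}$ grow by a factor of at most $1+\zeta_t$ at such a stage, however poor the other estimates are. To record this, put $A_t=e^{u_t}$ at good stages $t<H$, put $A_t=e^{u_t}(2+2\zeta_t)$ at bad stages, and put $A_H=1$. Define
\[
\Psi_t=\max_{\I\ni t}\ e^{-\sigma(|\I|-1)}\prod_{i\in\I}A_i^2,\qquad \eta_t=\kappa^2\Psi_t^3\,\bar\xi_t(1+\bar\xi_t),
\]
where $\I$ ranges over the intervals of $\{1,\dots,H\}$ that contain $t$.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{as:P}, there are weights $\mu_t\ge0$, not depending on the data, such that $\sum_{t<H}\mu_t\le C\bar L$ and $\Reg(\widehat\pi)\le C\sum_{t<H}\eta_t\mu_t$.
\end{lemma}

It remains to show that runs of bad stages are too rare to offset the contraction at good stages.

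\begin{lemma}\label{lem:mom}
Let Assumptions~\ref{as:data} and~\ref{as:prior} hold. For each integer $p\ge1$ there is a constant $C_p$, depending only on $p$, such that if $N\ge C_pd\kappa^2$, then for all $t<H$,
\[
\big\|\,\|G_t^{-1}\|\,\big\|_{L^p}\le C_p/N,\qquad \|\Psi_t\|_{L^p}\le C_p,\qquad \|\eta_t\|_{L^p}\le C_p\eta .
\]
\end{lemma}

\begin{theorem}[Horizon-free regret]\label{thm:upper}
Let Assumptions~\ref{as:P}--\ref{as:prior} hold and let $N\ge Cd\kappa^2$. Then the following hold for every horizon $H$.
\begin{enumerate}
\item[(a)] The posterior-averaged policy satisfies $\displaystyle\ED\Reg(\widehat\pi)\le C\,\frac{d\kappa^2}{N}\,\bar L$.
\item[(b)] If $R_0=0$, then also $\displaystyle\ED\Reg(\widehat\pi)\le C\Big(\frac{m\kappa^2}{N}+\frac{d^2\kappa^8}{N^2}\Big)\bar L$.
\end{enumerate}
\end{theorem}

The expectation is over all data sets, with no failure event removed. The policy needs no knowledge of $\kappa$ or $\gamma$ and no initial stabilizing controller. In part (a), a nominal model with error $\delta$ counts as $d/(\gamma\delta^2)$ batches. In part (b), the first term dominates once $N\ge d^2\kappa^6/m$, and the number of states then drops out of the relative regret.

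\subsection{Minimax Optimality}\label{sec:lower}

A learning rule is any map, possibly randomized, from data sets to policies.

\begin{theorem}\label{thm:lower}
Fix $n,m\ge1$, $\kappa\ge2$, $H\ge4\kappa$, $\gamma\in(0,1]$ and $R,R_0\ge0$. There are a nominal model and a finite family of processes satisfying Assumptions~\ref{as:P}--\ref{as:prior}, with common costs, initial law, noise law and historical action law, such that every learning rule $\pi_{\mathcal D}$ satisfies
\[
\ED\Reg(\pi_{\mathcal D})\ge c\,\min\Big\{1,\frac{m\kappa^2}{N}\Big\}\,\bar L
\]
on some member of the family.
\end{theorem}

For given $n,m,\kappa,\gamma,H$, let $R^*(\epsilon)$ be the least $R$ for which some rule guarantees expected regret at most $\epsilon\bar L$ whenever Assumptions~\ref{as:P} and~\ref{as:data} hold. Setting $R_0=0$ in the two theorems gives the following.

\begin{corollary}\label{cor:R}
For $\kappa\ge2$, $H\ge4\kappa$ and $0<\epsilon\le c$,
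\[
c\,\frac{m\kappa^2}{\gamma\epsilon}\le R^*(\epsilon)\le C\,\frac{(n+m)\kappa^2}{\gamma\epsilon}.
\]
If $n=O(m)$, or if $\epsilon\le m^2/(d^2\kappa^4)$, then $R^*(\epsilon)=\Theta(m\kappa^2/(\gamma\epsilon))$. The upper bounds are attained by $\widehat\pi$ with the flat prior.
\end{corollary}

\section{The Cost of Ignoring Model Risk}\label{sec:plug}

We now make the comparison that \citet{zheng} carried out numerically. Consider the scalar growth process
\begin{equation}\label{eq:ex}
s_{t+1}=3s_t+a_t+e_{t+1},\qquad Q_t=I,
\end{equation}
where $s_1$, the noise and the historical actions are independent standard normal variables. The learner uses the flat prior and fits each stage separately, as in Section~\ref{sec:dbn}. The assumptions hold with $\kappa=10$ and $\gamma=1$, and $H\le L^*\le10H$.

\begin{theorem}\label{thm:plug}
The following hold for the process \eqref{eq:ex}.
\begin{enumerate}
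\item[(a)] If $R\ge C$, then $\ED L(\widehat\pi)\le(1+C/R)L^*$ for every $H$.
\item[(b)] If $R\ge3$ and $H\ge6$, then $\ED L(\widetilde\pi)\ge2^{(H-1)(H-R-14)/2-4}$. This is at least $2^{H-5}$ when $R\le H-16$.
\item[(c)] If $H\to\infty$ with $3\le R\le\frac14\sqrt{\log_2H}$, then $L(\widetilde\pi)\ge H^{1.4}$ with probability tending to one.
\end{enumerate}
\end{theorem}

The plug-in policy fails when the effect of the action is underestimated over a run of stages. It then applies very large gains, which the true process amplifies. Part (b) is driven by rare data sets. Part (c) shows that, for fixed $R$ and a long enough horizon, failure is typical. The theorem concerns the unconstrained plug-in policy and makes no claim about versions with clipped gains.

\section{Conclusion}

For linear Gaussian networks with quadratic costs, bounded Riccati matrices and well-excited Gaussian data, the number of batches needed for near-optimal control does not grow with the length of the process. Posterior averaging achieves this, at the minimax rate in the regimes of Corollary~\ref{cor:R}. Optimizing at the posterior mean does not.

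Our constants are large and not optimized, so the upper bounds give no numerical guarantee for 8 or 15 batches. A gap remains when $m\ll n$ and the accuracy is moderate. Action constraints, purely linear rewards and the error from linearizing a kinetic model are outside the analysis.

\appendix
\section{Nomenclature}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Description\\
\midrule
$R,\ R_0,\ N$ & number of batches, prior weight, effective sample size\\
$M_t,P_t,K_t,\Lambda_t$ & true matrices in \eqref{eq:square}; hats denote the posterior-averaged versions\\
$\Delta_t,\ D_t$ & estimation error with and without the intercept column\\
$\zeta_t,\ \xi_t,\ \bar\xi_t$ & normalized and absolute error levels, see \eqref{eq:err}\\
$\ell_t,\ A_t,\ \Psi_t$ & accumulated error, one-stage amplification, largest amplification near $t$\\
$\Pi$ & projection of $\mathbb R^{d+1}$ onto its first $d$ coordinates\\
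$\E,\ \ED$ & expectation over a new batch, and over the historical data\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Propositions~\ref{prop:dp} and~\ref{prop:reg}}

Under the posterior, $W_t$ is independent of $W_1,\dots,W_{t-1}$, and hence of the history of the new batch up to $z_t$. In the working model, the conditional law of $s_{t+1}$ given this history is therefore Gaussian, with mean $\widehat W_t\phi(z_t)$ and covariance $(1+|\phi(z_t)|^2_{G_t^{-1}})I$. This defines a Markov decision process whose Bellman recursion is \eqref{eq:bayes}. Each step uses a bounded number of matrix operations in dimension at most $d+1$. This proves Proposition~\ref{prop:dp}.

The square integrable solutions of \eqref{eq:dyn} that start at $s_1$ and are adapted to the noise and any independent randomization form an affine space. The trajectory $z^*$ minimizes the squared Hilbert norm $\sum_t\E|z_t|^2_{Q_t}$ on this space. Pythagoras' theorem gives Proposition~\ref{prop:reg}. If $L(\pi)=\infty$, both sides are infinite.

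\subsection{Proof of Lemma~\ref{lem:infl}}

We have $\hP_H=P_H$. Suppose that $\hP_{t+1}\preceq\rho P_{t+1}$ with $\rho=4e^{\ell_{t+1}}\ge4$. Take $s$ with $|s|_{P_t}=1$, and put $z=(s,K_ts)$, $q=|z|^2_{Q_t}$ and $\delta=\kappa\xi_t$. Then $1/\kappa\le q\le1$ and $|\Theta_tz|^2_{P_{t+1}}=1-q$. By \eqref{eq:err},
\[
|\hT_tz|^2_{P_{t+1}}\le\big(\sqrt{1-q}+\sqrt{\delta q}\big)^2\le1-\frac q2+3\delta,\qquad \tr(\hP_{t+1})|z|^2_{\Gamma_t}\le\rho\delta .
\]
Therefore
\[
|s|^2_{\hP_t}\le|z|^2_{\hM_t}\le q+\rho\Big(1-\frac q2+4\delta\Big)\le\rho\Big(1-\frac1{4\kappa}+4\delta\Big)\le\rho\, e^{u_t-1/(4\kappa)}\le4e^{\ell_t}.
\]
If $t$ is good, then $\ell_{t+1}\le\ell_t+1/(4\kappa)\le5/4$, and $4e^{5/4}<14$.

Since $\sigma\le1/(4\kappa)$, formula \eqref{eq:ell} also gives $e^{\ell_{t+1}}\le\Psi_t$. We record for later use that
\begin{equation}\label{eq:Psi}
\hP_{t+1}\preceq4\Psi_tP_{t+1},\qquad \max\{1,\kappa\xi_t\}\le\Psi_t .
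\end{equation}

\subsection{Proof of Lemma~\ref{lem:path}}

We use the following algebraic fact several times.

\begin{lemma}\label{lem:alg}
Let $M\succeq Q+\Theta^\top P_+\Theta$ with $Q\succeq I$ and $P_+\succ0$, and let $P,K,\Lambda$ be given by \eqref{eq:square}. If $(r,0)-M(0,v)=\Theta^\top b+k$, then
\[
\Big(1+\frac1{2\|P\|}\Big)|r|^2_{P^{-1}}+|v|^2_\Lambda\le|b|^2_{P_+^{-1}}+2|k|^2_{Q^{-1}} .
\]
\end{lemma}

To prove it, put $x=P^{-1}r$ and $h=(x,Kx-v)$. Then $Mh=\Theta^\top b+k$ and $|h|_M^2=|r|^2_{P^{-1}}+|v|_\Lambda^2$. Moreover,
\[
|h|_M^2=2h^\top(\Theta^\top b+k)-|h|_M^2\le\big[2(\Theta h)^\top b-|\Theta h|^2_{P_+}\big]+\big[2h^\top k-\tfrac12|h|_Q^2\big]-\tfrac12|h|_Q^2 .
\]
The brackets are at most $|b|^2_{P_+^{-1}}$ and $2|k|^2_{Q^{-1}}$. Finally, $|h|_Q^2\ge|x|^2\ge|r|^2_{P^{-1}}/\|P\|$, which proves Lemma~\ref{lem:alg}.

Now fix the data. Let $z_t^*=(s_t^*,a_t^*)$ be the optimal trajectory of the new batch, and let $\E_t$ denote conditional expectation given its history through stage $t$. Define
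\[
\phi_t^*=\phi(z_t^*),\quad \lambda_t=\tfrac12\nabla U_t(s_t^*),\quad r_t=\tfrac12\nabla\widehat U_t(s_t^*)-\lambda_t,\quad v_t=\widehat\pi_t(s_t^*)-a_t^* .
\]
Write $\bar\lambda_{t+1}=\E_t\lambda_{t+1}$ and $\bar r_{t+1}=\E_tr_{t+1}$. Note that $r_H=0$ and $v_H=0$. Let $\chi_t=1$ at good stages and $\chi_t=2$ at bad stages.

\medskip\noindent\textbf{Step 1: The weights.}
The first-order condition for $F_t$ reads
\begin{equation}\label{eq:costate}
(\lambda_t,0)=\tfrac12\nabla F_t(z_t^*)=\Theta_t^\top\bar\lambda_{t+1}+Q_tz_t^*,
\end{equation}
with no $\bar\lambda$ term at $t=H$. Put $q_t=\E|z_t^*|^2_{Q_t}$. Lemma~\ref{lem:alg}, Jensen's inequality and $1+1/(2\kappa)\ge e^\sigma$ give $e^\sigma\E|\lambda_t|^2_{P_t^{-1}}\le\E|\lambda_{t+1}|^2_{P_{t+1}^{-1}}+2q_t$. Hence
\begin{equation}\label{eq:lambda}
\E|\lambda_t|^2\le2\kappa\sum_{i\ge t}e^{-\sigma(i-t)}q_i .
\end{equation}
The weights $\mu_t=\E|\phi_t^*|^2+\kappa^{-2}\E|\lambda_{t+1}|^2$ thus satisfy $\sum_t\mu_t\le C\bar L$. They do not depend on the data.

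\medskip\noindent\textbf{Step 2: A backward inequality for the action error.}
The first-order condition for $\widehat F_t$ is $\frac12\nabla\widehat F_t(z_t^*)+\hM_t(0,v_t)=(\lambda_t+r_t,0)$. Gradients are affine, so
\[
\tfrac12\nabla\widehat U_{t+1}(\widehat W_t\phi_t^*)=\bar\lambda_{t+1}+\bar r_{t+1}+\hP_{t+1}\Delta_t\phi_t^* .
\]
Differentiating \eqref{eq:bayes} and subtracting \eqref{eq:costate} gives the exact identity
\begin{equation}\label{eq:ident}
(r_t,0)-\hM_t(0,v_t)=\hT_t^\top\big(\bar r_{t+1}+\hP_{t+1}\Delta_t\phi_t^*\big)+D_t^\top\bar\lambda_{t+1}+\tr(\hP_{t+1})\Pi G_t^{-1}\phi_t^* .
\end{equation}
Apply Lemma~\ref{lem:alg}, taking $b$ to be the vector in parentheses and $k$ the sum of the last two terms. By \eqref{eq:err} and Young's inequality,
\begin{align*}
|b|^2_{\hP_{t+1}^{-1}}&\le(1+\sigma)|\bar r_{t+1}|^2_{\hP_{t+1}^{-1}}+(1+1/\sigma)\|\hP_{t+1}\|\,\bar\xi_t|\phi_t^*|^2,\\
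|k|^2&\le2\bar\xi_t|\bar\lambda_{t+1}|^2+2\|\hP_{t+1}\|^2\,\bar\xi_t^2|\phi_t^*|^2 .
\end{align*}
Also $1+1/(2\|\hP_t\|)\ge(1+\sigma)e^\sigma/\chi_t$. At good stages this follows from $\|\hP_t\|\le14\kappa$, and at bad stages the right side is below one. Put
\[
X_t=(1+\sigma)\E|r_t|^2_{\hP_t^{-1}},\qquad \nu_t=\E|v_t|^2_{\widehat\Lambda_t}.
\]
Taking expectations and using \eqref{eq:Psi}, we obtain
\begin{equation}\label{eq:back}
\chi_t^{-1}e^\sigma X_t+\nu_t\le X_{t+1}+C\eta_t\mu_t/\Psi_t\quad(t<H),\qquad X_H=0 .
\end{equation}

\medskip\noindent\textbf{Step 3: A forward inequality for the trajectory error.}
Let $z_t$ be the trajectory under $\widehat\pi$, and put $w_t=z_t-z_t^*$ and $y_t=s_t-s_t^*$. Then $y_1=0$, $w_t=(y_t,\widehat K_ty_t+v_t)$ and $y_{t+1}=\hT_tw_t-D_tw_t$. Let $g_t=28\kappa\xi_t$ at good stages and $g_t=\zeta_t$ at bad stages. Lemma~\ref{lem:infl} in the first case, and \eqref{eq:key} in the second, give
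\[
|D_tw_t|^2_{\hP_{t+1}}\le g_t\Big(\tfrac12|w_t|^2_{Q_t}+\tr(\hP_{t+1})|w_t|^2_{\Gamma_t}\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:square},
\[
\frac{|y_{t+1}|^2_{\hP_{t+1}}}{1+g_t}\le|w_t|^2_{\hM_t}-\tfrac12|w_t|^2_{Q_t}=|y_t|^2_{\hP_t}+|v_t|^2_{\widehat\Lambda_t}-\tfrac12|w_t|^2_{Q_t}.
\]
At good stages, $\frac14|w_t|^2_{Q_t}\ge|y_t|^2_{\hP_t}/(56\kappa)$. With $Y_t=\E|y_t|^2_{\hP_t}$, it follows that
\begin{equation}\label{eq:forw}
\tfrac14\E|w_t|^2_{Q_t}+\frac{Y_{t+1}}{1+g_t}\le\chi_te^{-\sigma}Y_t+\nu_t .
\end{equation}
This also holds at $t=H$ with $Y_{H+1}=g_H=0$, because $\E|w_H|^2_{Q_H}=Y_H$.

\medskip\noindent\textbf{Step 4: Summation.}
Define
\[
\omega_t=\max_{t\le j\le H}\prod_{i=t}^{j-1}\big[(1+g_i)\chi_{i+1}e^{-\sigma}\big],\qquad \omega_t'=\max_{k\le t}\ \omega_k\prod_{i=k+1}^t\big[\chi_ie^{-\sigma}\big].
\]
Then $1\le\omega_t\le\omega_t'$, and
\[
\omega_t/(1+g_t)\ge\chi_{t+1}e^{-\sigma}\omega_{t+1},\qquad \omega'_{t+1}\ge\chi_{t+1}e^{-\sigma}\omega'_t .
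\]
We also have $\omega_t'\le\Psi_t$. To see this, use $\chi_i(1+g_i)\le A_i$ and take $\I=[k,\max\{j,t\}]$ for the maximizing $k$ and $j$.

Multiply \eqref{eq:forw} by $\omega_t$ and \eqref{eq:back} by $\omega'_t$, and sum each over $t$. The terms in $Y$ and $X$ telescope, and Proposition~\ref{prop:reg} gives
\begin{equation}\label{eq:sum}
\Reg(\widehat\pi)\le4\sum_{t<H}\omega_t\nu_t\le4\sum_{t<H}\omega_t'\nu_t\le C\sum_{t<H}\eta_t\mu_t .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mom}}

Let $\F_t$ be generated by the first $t$ stages of all historical batches, with $\F_0$ trivial. Then $G_t$ is $\F_t$-measurable, while $\zeta_t$ and $u_t$ are $\F_{t+1}$-measurable. We may assume $p\ge4$.

\medskip\noindent\textbf{Step 1: The normalized error.}
We have
\[
\Delta_tG_t^{1/2}=R_0(W_t^0-W_t)G_t^{-1/2}+\sum_ie^i_{t+1}\phi(z_t^i)^\top G_t^{-1/2}.
\]
The first term has norm at most $\sqrt d$ by Assumption~\ref{as:prior}. Given $\F_t$, the second has the law of $T_1ZT_2$, where $T_1,T_2$ are contractions and $Z$ is a standard Gaussian $n\times(d+1)$ matrix. Thus, given $\F_t$, the variable $\zeta_t$ is stochastically dominated by $\bar\zeta=2d+2\|Z\|^2$. The bound $\mathbb P(\|Z\|>\sqrt n+\sqrt{d+1}+x)\le e^{-x^2/2}$ \citep{davidson} gives $\ED e^{\bar\zeta/16}\le e^{Cd}$. Consequently,
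\begin{equation}\label{eq:zeta}
\ED e^{\tau\bar\zeta}\le e^{C\tau d}\quad(0\le\tau\le1/16),\qquad \|\bar\zeta\|_{L^p}\le C_pd .
\end{equation}

\medskip\noindent\textbf{Step 2: The Gram matrix.}
We claim that
\begin{equation}\label{eq:gram}
\ED\big[\|\Gamma_t\|^j\mid\F_{t-1}\big]\le(36/N)^j\ \text{ for integers }0\le j\le N/16,\qquad \big\|\,\|G_t^{-1}\|\,\big\|_{L^p}\le C_p/N .
\end{equation}
If $R_0\ge N/2$, both bounds follow from $G_t\succeq R_0I$. Otherwise $\gamma R>N/2$, and we may assume $k=\lfloor R/8\rfloor\ge\max\{d,2p\}$.

Let $S$ be the centered scatter matrix of $z_t^1,\dots,z_t^R$. Since $|x|^2_{\Gamma_t^{-1}}=\min_b|(x,b)|^2_{G_t}\ge|x|_S^2$, we have $\Gamma_t\preceq S^{-1}$. Condition on $\F_{t-1}$ and use an orthonormal basis of the complement of the constant vector in $\mathbb R^R$. Then $S$ has the law of $YY^\top$ with $Y=Y_0+\sqrt\gamma Z'$, where $Z'$ is a standard Gaussian $d\times(R-1)$ matrix independent of $Y_0$.

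For a fixed unit vector $x$, the number $1/(x^\top S^{-1}x)$ is the squared distance from $x^\top Y$ to the span of $\{y^\top Y:y\perp x\}$. Given $Y_0$ and this span, it is $\gamma$ times a noncentral $\chi^2_{R-d}$ variable, which stochastically dominates the central one. Hence
\[
\ED\big[(x^\top S^{-1}x)^k\mid\F_{t-1}\big]\le\gamma^{-k}\prod_{i=1}^k(R-d-2i)^{-1}\le\Big(\frac2{\gamma R}\Big)^k .
\]
The average of $(x^\top S^{-1}x)^k$ over the unit sphere is at least $\|S^{-1}\|^k$ times the average of $x_1^{2k}$. The latter equals
\[
\prod_{i=0}^{k-1}\frac{2i+1}{d+2i}\ge\frac{k!}{(3k)^k}\ge9^{-k}.
\]
Thus $\ED[\|S^{-1}\|^k\mid\F_{t-1}]\le(18/(\gamma R))^k$, and Jensen's inequality gives the first bound in \eqref{eq:gram}.

For the second bound, write $\phi(z_t^i)=T(x^i,1)$, where the $x^i$ are independent standard Gaussian vectors and $TT^\top=\ED[\phi(z_t^i)\phi(z_t^i)^\top]\succeq\gamma I$. Let $\bar x$ and $S_0$ be the sample mean and centered scatter matrix of the $x^i$. Block inversion gives
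\[
\gamma\|G_t^{-1}\|\le1/R+(1+|\bar x|^2)\|S_0^{-1}\| .
\]
The preceding estimate applies to $S_0$ with $\gamma=1$, and $R|\bar x|^2$ is a $\chi^2_d$ variable. H\"older's inequality completes the proof of \eqref{eq:gram}.

Conditioning on $\F_t$ and combining the two steps gives $\|\bar\xi_t\|_{L^p}\le C_pd/N$. Next, expand $e^{qu_t}=(1+28\kappa\xi_t)^q$ by the binomial theorem. There are universal constants $c_0,C_0$ such that, for every integer $1\le q\le c_0N/\kappa$,
\begin{equation}\label{eq:u}
\ED[e^{qu_t}\mid\F_{t-1}]\le\sum_{j=0}^q\frac1{j!}\Big(\frac{28\cdot36\,q\kappa}N\Big)^j\ED\bar\zeta^j\le\exp(C_0q\kappa d/N).
\end{equation}

\medskip\noindent\textbf{Step 3: Products over intervals.}
Suppose that $f_t\ge0$ is $\F_{t+1}$-measurable and $\ED[f_t^2\mid\F_{t-1}]\le b^2$ for all $t$. Separate even and odd stages by the Cauchy--Schwarz inequality and condition successively. This gives, for every deterministic set $\mathcal S$ of stages,
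\begin{equation}\label{eq:prod}
\ED\prod_{t\in\mathcal S}f_t\le b^{|\mathcal S|}.
\end{equation}
Fix an interval $\I\subset\{1,\dots,H-1\}$. By \eqref{eq:u} and \eqref{eq:prod}, if $N\ge C_pd\kappa^2$, then
\begin{equation}\label{eq:goodprod}
\ED\exp\Big(4p\sum_{i\in\I}u_i\Big)\le e^{\sigma|\I|}.
\end{equation}

For the bad stages, let $\theta=\lceil C_1\kappa d\rceil$ and $f_t=(2+2\zeta_t)^{4p}e^{\theta(u_t-1/(4\kappa))}$. Choose $C_1$ large in terms of $p$, and then take $N/(d\kappa^2)$ large in terms of $C_1$. Then $e^{-\theta}\le\sigma$ and $4\theta\le c_0N/\kappa$. By \eqref{eq:zeta}, \eqref{eq:u} and the Cauchy--Schwarz inequality,
\[
\ED[f_t^2\mid\F_{t-1}]^{1/2}\le\|2+2\bar\zeta\|_{L^{16p}}^{4p}\exp\Big(\frac{C_0\theta\kappa d}N-\frac\theta{4\kappa}\Big)\le\|2+2\bar\zeta\|_{L^{16p}}^{4p}\,e^{-C_1d/8}\le\frac12 .
\]

By \eqref{eq:ell}, every bad stage is the left endpoint of an interval $\mathcal J\subset\{1,\dots,H-1\}$ with $\sum_{i\in\mathcal J}(u_i-1/(4\kappa))>1$. Select such an interval for the first bad stage of $\I$, then for the first bad stage of $\I$ not yet covered, and so on. The selected intervals are disjoint, begin in $\I$, and cover its bad stages. Therefore
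\[
\prod_{i\in\I\text{ bad}}(2+2\zeta_i)^{4p}\le\sum_{\mathcal C}\prod_{\mathcal J\in\mathcal C}\Big(e^{-\theta}\prod_{i\in\mathcal J}f_i\Big),
\]
where $\mathcal C$ ranges over all families of disjoint intervals that begin in $\I$, including the empty family. Apply \eqref{eq:prod} to each family. A family is specified by choosing, for each point of $\I$, either no interval or the length of the interval that begins there. Hence
\begin{equation}\label{eq:badprod}
\ED\prod_{i\in\I\text{ bad}}(2+2\zeta_i)^{4p}\le\Big(1+e^{-\theta}\sum_{l\ge1}2^{-l}\Big)^{|\I|}\le e^{\sigma|\I|}.
\end{equation}

\medskip\noindent\textbf{Step 4: Final bounds.}
By \eqref{eq:goodprod}, \eqref{eq:badprod} and the Cauchy--Schwarz inequality, $\|\prod_{i\in\I}A_i^2\|_{L^p}\le e^{\sigma|\I|/4}$. Since $A_H=1$, this also holds when $H\in\I$. Let $\I_q$ be the set of stages within distance $q/\sigma$ of $t$. Any interval $\I\ni t$ with $q-1\le\sigma(|\I|-1)<q$ lies in $\I_q$, so
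\[
\|\Psi_t\|_{L^p}\le\sum_{q\ge1}e^{1-q}\Big\|\prod_{i\in\I_q}A_i^2\Big\|_{L^p}\le\sum_{q\ge1}e^{1-q}e^{q/2+1}\le C .
\]
The bound on $\eta_t$ follows from H\"older's inequality and the bounds on $\Psi_t$ and $\bar\xi_t$ in $L^{5p}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Part (a) follows from Lemmas~\ref{lem:path} and~\ref{lem:mom}. For part (b), let $R_0=0$ and keep the notation of the proof of Lemma~\ref{lem:path}. We use Lemma~\ref{lem:mom} only for $p\le8$, so its constants are universal. We may assume $\eta\le1$.

\medskip\noindent\textbf{Step 1: Local estimates.}
Iterate \eqref{eq:back} and use $\prod_{i=t+1}^j[\chi_ie^{-\sigma}]\le e^{-\sigma(j-t)/2}\Psi_j^{1/2}$. This gives
\begin{equation}\label{eq:local}
X_t+X_{t+1}+\nu_t\le C\sum_{j=t}^{H-1}e^{-\sigma(j-t)/2}\eta_j\mu_j .
\end{equation}
Put $\widetilde\mu_t=\sum_{j=t}^{H-1}e^{-\sigma(j-t)/2}\mu_j$. Then $\|X_{t+1}+\nu_t\|_{L^4}\le C\eta\widetilde\mu_t$ and $\sum_t\widetilde\mu_t\le C\kappa\bar L$.

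We also need to compare $\hP_t$ with $P_t$. Start from a vector $s$ at stage $t$, and follow the gains $K_j$ with no noise or intercepts. Along this trajectory, \eqref{eq:ident} holds with
\[
\phi_j^*=(z_j^*,0),\quad \lambda_j=P_js_j^*,\quad r_j=(\hP_j-P_j)s_j^*,\quad v_j=(\widehat K_j-K_j)s_j^*,
\]
because both sides equal $(\hM_j-M_j)z_j^*$. So \eqref{eq:local} applies, with weights at most $|z_j^*|^2+|s_{j+1}^*|^2\le|s|^2_{P_t}$. Taking the supremum over $s$ gives
\[
\varepsilon_t:=\|\hP_t^{-1/2}(\hP_t-P_t)P_t^{-1/2}\|^2\le C\sum_{j=t}^{H-1}e^{-\sigma(j-t)/2}\eta_j,\qquad \|\varepsilon_t\|_{L^4}\le C\kappa\eta .
\]

\medskip\noindent\textbf{Step 2: Splitting the action error.}
Return to the optimal trajectory of the new batch. Write $\mathbf v_t=(0,v_t)$ and $f_t=\Delta_t\phi_t^*+\hT_t\mathbf v_t$. Expanding $\hM_t\mathbf v_t$ in \eqref{eq:ident} gives
\begin{equation}\label{eq:split}
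(r_t,0)-M_t\mathbf v_t=\Theta_t^\top(\bar r_{t+1}+b_t'+b_t'')+k_t'+k_t'',
\end{equation}
where
\begin{align*}
b_t'&=P_{t+1}\Delta_t\phi_t^*, & b_t''&=P_{t+1}D_t\mathbf v_t+(\hP_{t+1}-P_{t+1})f_t,\\
k_t'&=D_t^\top\bar\lambda_{t+1}, & k_t''&=D_t^\top(\bar r_{t+1}+\hP_{t+1}f_t)+\tr(\hP_{t+1})(\Pi G_t^{-1}\phi_t^*+\Gamma_t\mathbf v_t).
\end{align*}
Regard these four sequences as given inputs. Then \eqref{eq:split} is a linear backward recursion with $r_H=0$. Its action block determines $v_t$, and its state block then determines $r_t$. Thus $(r,v)=(r',v')+(r'',v'')$, where the summands solve the recursion with inputs $(b',k')$ and $(b'',k'')$.

\medskip\noindent\textbf{Step 3: The remainder.}
By \eqref{eq:Psi}, $\|\hP_{t+1}\|\bar\xi_t\le4\eta_t$. Using \eqref{eq:err}, we find
\begin{align*}
\E|f_t|^2_{\hP_{t+1}}&\le C(\eta_t\mu_t+\nu_t),\\
\kappa\,\E|b_t''|^2_{P_{t+1}^{-1}}&\le2\eta_t\nu_t+2\kappa\varepsilon_{t+1}\E|f_t|^2_{\hP_{t+1}},\\
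\E|k_t''|^2&\le C\eta_t\big(X_{t+1}+\E|f_t|^2_{\hP_{t+1}}\big)+C\eta_t^2(\mu_t+\nu_t).
\end{align*}
By Step 1 and H\"older's inequality, the last two quantities have $L^2$ norm at most $C\kappa^2\eta^2\widetilde\mu_t$. Apply Lemma~\ref{lem:alg} with the true matrices to $(r'',v'')$, followed by Young's inequality as in the derivation of \eqref{eq:back}. Since $1+1/(2\kappa)\ge(1+\sigma)e^\sigma$, iteration gives
\[
\E|v_t''|^2_{\Lambda_t}\le C\sum_{j=t}^{H-1}e^{-\sigma(j-t)}\big(\kappa\,\E|b_j''|^2_{P_{j+1}^{-1}}+\E|k_j''|^2\big).
\]
Consequently,
\begin{equation}\label{eq:second}
\sum_t\big\|\E|v_t''|^2_{\Lambda_t}\big\|_{L^2}\le C\kappa^4\eta^2\bar L .
\end{equation}

\medskip\noindent\textbf{Step 4: The leading term.}
Fix $t$ and $a\in\mathbb R^m$ with $|a|_{\Lambda_t}=1$. Define a deterministic trajectory by $h_t=(0,a)$, $x_{j+1}=\Theta_jh_j$ and $h_{j+1}=(x_{j+1},K_{j+1}x_{j+1})$. Multiply the recursion for $(r',v')$ at stage $j$ by $h_j^\top$, apply $\E_t$, and sum over $j\ge t$. Since $h_j^\top M_j(0,v_j')=0$ for $j>t$, the sum telescopes to
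\[
-a^\top\Lambda_tv_t'=\sum_{j=t}^{H-1}\Big(x_{j+1}^\top P_{j+1}\Delta_j\E_t\phi_j^*+(\E_t\lambda_{j+1})^\top D_jh_j\Big).
\]
Fix the optimal trajectory, which is independent of the data. Because $R_0=0$, for fixed vectors $x,y$ the conditional law of $x^\top\Delta_jy$ given $\F_j$ is centered Gaussian with variance at most $|x|^2|y|^2\|G_j^{-1}\|$. The summands are therefore martingale differences, and $\|x^\top\Delta_jy\|_{L^4}^2\le C|x|^2|y|^2/N$. Martingale differences $Z_j$ satisfy $\|\sum_jZ_j\|^2_{L^4}\le C\sum_j\|Z_j\|^2_{L^4}$ \citep{burkholder}. With Minkowski's and Jensen's inequalities, this gives
\begin{equation}\label{eq:mart}
\big\|\E(a^\top\Lambda_tv_t')^2\big\|_{L^2}\le\frac CN\sum_{j=t}^{H-1}\Big(|P_{j+1}x_{j+1}|^2(1+q_j)+|h_j|^2\,\E|\lambda_{j+1}|^2\Big).
\end{equation}

Now $\sum_{i\ge t}|h_i|^2_{Q_i}=1$ and $\sum_{i>j}|h_i|^2_{Q_i}=|x_{j+1}|^2_{P_{j+1}}$. Since $|h_i|^2_{Q_i}\ge|x_i|^2_{P_i}/\kappa$ for $i>t$, this tail is at most $e^{-(j-t)/\kappa}$. Hence $|P_{j+1}x_{j+1}|^2\le\kappa e^{-(j-t)/\kappa}$, and summation by parts gives
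\[
\sum_{j\ge t}e^{\sigma(j-t)}|h_j|^2\le1+(e^\sigma-1)\sum_{i\ge0}e^{-i(1/\kappa-\sigma)}\le C .
\]
By \eqref{eq:lambda}, $\E|\lambda_{j+1}|^2\le C\kappa e^{\sigma(j-t)}\sum_{i\ge t}e^{-\sigma(i-t)}q_i$. So the right side of \eqref{eq:mart} is at most $(C\kappa/N)\sum_{i\ge t}e^{-\sigma(i-t)}(1+q_i)$. Summing over a $\Lambda_t$-orthonormal basis of $\mathbb R^m$, and then over $t$, gives
\begin{equation}\label{eq:first}
\sum_t\big\|\E|v_t'|^2_{\Lambda_t}\big\|_{L^2}\le C\,\frac{m\kappa^2}N\,\bar L .
\end{equation}

\medskip\noindent\textbf{Step 5: Combining the estimates.}
By \eqref{eq:err} and \eqref{eq:Psi}, $\hM_t\preceq C\Psi_t^2M_t$, and so $\widehat\Lambda_t\preceq C\Psi_t^2\Lambda_t$. The first inequality in \eqref{eq:sum}, together with $\omega_t\le\Psi_t$, yields
\[
\Reg(\widehat\pi)\le C\sum_{t<H}\Psi_t^3\big(\E|v_t'|^2_{\Lambda_t}+\E|v_t''|^2_{\Lambda_t}\big).
\]
Part (b) follows from the Cauchy--Schwarz inequality, Lemma~\ref{lem:mom}, \eqref{eq:second} and \eqref{eq:first}.

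\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Step 1: The family.}
Let $\alpha=\sqrt{1-1/\kappa}$, $\tau=\min\{\kappa^{-2},m/(4N)\}$ and $\delta=\sqrt{\tau/m}$. Write $x_t$ for the first state coordinate. For each choice of $b_1,\dots,b_{H-1}\in\{-\delta,\delta\}^m$, let
\[
x_{t+1}=\alpha x_t+b_t^\top a_t+e_{t+1,1},
\]
and let the other coordinates be pure noise. Take $Q_t=I$, noise covariance $I$, $s_1\sim\mathcal N(0,\operatorname{diag}(nH,1,\dots,1))$, and independent historical actions with law $\mathcal N(0,\gamma I)$. The nominal model is the same process with $b_t=0$. Assumption~\ref{as:data} holds, and Assumption~\ref{as:prior} holds because $R_0\tau\le m$.

The Riccati matrices are $\operatorname{diag}(p_t,1,\dots,1)$, where $p_H=1$ and
\[
p_t=1+\frac{\alpha^2p_{t+1}}{1+\tau p_{t+1}}\le\kappa .
\]
So Assumption~\ref{as:P} holds. With $\rho_t=\alpha/(1+\tau p_{t+1})$, the optimal trajectory satisfies
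\[
a_t^*=-\rho_tp_{t+1}x_t^*\,b_t,\qquad x_{t+1}^*=\rho_tx_t^*+e_{t+1,1}.
\]
In particular, $x_t^*$ and $\bar L$ do not depend on the signs, and $\bar L\le3\kappa nH$. We have $\rho_t^2\ge e^{-4/\kappa}$ and $p_t\ge1+\rho_t^2p_{t+1}$. Since $H\ge4\kappa$, it follows for $t\le\lceil\kappa\rceil$ that
\begin{equation}\label{eq:lb}
\rho_tp_{t+1}\ge e^{-5}\kappa,\qquad \E(x_t^*)^2\ge e^{-4}nH .
\end{equation}

\medskip\noindent\textbf{Step 2: Testing one sign.}
Consider two members of the family that differ only in the $i$th entry of $b_t$. The Kullback--Leibler divergence between their data laws is $2\gamma R\delta^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Fix the initial state and noise of the new batch, and any randomization used by the rule. The two processes agree before stage $t$, so $a_{t,i}$ is the same function of the data in both. The optimal values of this coordinate are $y$ and $-y$, where $y=\rho_tp_{t+1}\delta x_t^*$. Since $\frac12[(a-y)^2+(a+y)^2]\ge y^2$ for every $a$, the average of $\ED(a_{t,i}-a^*_{t,i})^2$ over the two processes is at least $y^2/2$.

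Average over all signs, and sum over $i\le m$ and $t\le\lceil\kappa\rceil$. By Proposition~\ref{prop:reg} and \eqref{eq:lb}, the average expected regret over the family is at least $c\tau\kappa^3nH\ge(c/3)\tau\kappa^2\bar L$. Some member attains at least the average.

\subsection{Proof of Theorem~\ref{thm:plug}}

Part (a) follows from Theorem~\ref{thm:upper}(a), since $\bar L\le2L^*$. Let $\beta_t^s$ and $\beta_t^a$ be the least squares coefficients of the state and the action at stage $t$. The plug-in Riccati values and gains satisfy
\[
\widetilde P_t=1+\frac{(\beta_t^s)^2}{\widetilde P_{t+1}^{-1}+(\beta_t^a)^2},\qquad \widetilde K_t=-\frac{\beta_t^s\beta_t^a}{\widetilde P_{t+1}^{-1}+(\beta_t^a)^2}.
\]
For integers $6\le k\le T\le H$, let $\mathcal E_{T,k}$ be the event that
\begin{equation}\label{eq:event}
\beta^s_{T-j}\ge3\quad\text{and}\quad 2^{-j}\le\beta^a_{T-j}\le2^{1-j}\qquad\text{for }j=1,\dots,k-1 .
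\end{equation}

\medskip\noindent\textbf{Step 1: The cost on $\mathcal E_{T,k}$.}
We claim that $\widetilde P_{T-j+1}\ge4^{j-1}$. This is clear for $j=1$. If it holds for $j$, the denominator above at $t=T-j$ is at most $8\cdot4^{-j}$. Therefore $\widetilde P_{T-j}\ge4^j$, which proves the claim, and $|\widetilde K_{T-j}|\ge\frac38\,2^j$. For $j\ge5$ it follows that $|3+\widetilde K_{T-j}|\ge2^{j-2}$.

On the true process under $\widetilde\pi$, we have $\operatorname{Var}(s_{t+1})=(3+\widetilde K_t)^2\operatorname{Var}(s_t)+1$, and every state has variance at least one. Hence, on $\mathcal E_{T,k}$,
\begin{equation}\label{eq:cost}
L(\widetilde\pi)\ge\operatorname{Var}(s_{T-4})\ge\prod_{j=5}^{k-1}4^{j-2}=2^{(k-1)(k-4)-4}.
\end{equation}

\medskip\noindent\textbf{Step 2: The probability of $\mathcal E_{T,k}$.}
Condition on all historical states through stage $t$ and all actions before stage $t$. This determines the estimates at earlier stages. Let $\mathbf s\in\mathbb R^R$ be the centered vector of stage-$t$ states, which is nonzero almost surely. Let $\mathbf a,\mathbf e\in\mathbb R^R$ be the independent standard Gaussian vectors of stage-$t$ actions and subsequent noise. With $\perp$ denoting projection onto the orthogonal complement of $\mathbf s$ and the constant vector,
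\[
\beta_t^a-1=\frac{\langle\mathbf a^\perp,\mathbf e^\perp\rangle}{|\mathbf a^\perp|^2},\qquad \beta_t^s-3=\frac{\langle\mathbf s,\mathbf e\rangle-(\beta_t^a-1)\langle\mathbf s,\mathbf a\rangle}{|\mathbf s|^2}.
\]
The first variable has the law of a standard normal divided by an independent $\chi_{R-2}$ variable. Its density is $c_R(1+x^2)^{-(R-1)/2}$ with $c_R\ge1/\pi$, which is at least $2^{-(R-1)/2}/\pi$ on $[-1,0]$. Given $\beta_t^a$, the second variable is symmetric about zero.

So the $j$th condition in \eqref{eq:event} has conditional probability at least $2^{-j-R/2-3}$. Multiplying these bounds in order of time shows that, given the history up to the states at stage $T-k+1$,
\begin{equation}\label{eq:prob}
\mathbb P(\mathcal E_{T,k}\mid\text{history})\ge2^{-(k-1)(k+R+6)/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Parts (b) and (c).}
Multiplying \eqref{eq:cost} and \eqref{eq:prob} with $k=T=H$ proves part (b).

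For part (c), take $k=\lfloor(\frac32\log_2H)^{1/2}\rfloor$ and the disjoint blocks ending at $T=k,2k,\dots$. For large $H$, the bound in \eqref{eq:prob} is at least $H^{-0.91}$. The probability that none of these events occurs is then at most $(1-H^{-0.91})^{\lfloor H/k\rfloor}$, which tends to zero. If one occurs, \eqref{eq:cost} gives $L(\widetilde\pi)\ge H^{3/2-o(1)}$, which exceeds $H^{1.4}$ for large $H$.

\end{document}
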